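\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\pro}{\Upsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\title{\bf Sharp control times for the bilinear Schr\"odinger equation with weak band-limited controls\\ and application to a 3D molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}

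\begin{document}
\maketitle

\begin{abstract}
We show that a polar linear molecule is approximately controllable by three arbitrarily weak fields whose frequencies lie in arbitrarily prescribed open bands, even if these contain no transition frequency. This follows from a general result on bilinear Schr\"odinger equations with bounded control operators, whose internal Hamiltonian is bounded from below and has compact resolvent. As the amplitude $\delta$ of the fields tends to zero, with fixed accuracy and with frequencies in a fixed compact part of the bands, the propagators that can be approximated in time $O(\delta^{-r})$ form the closed group generated by the drift and by the resonant Lie brackets of length at most $r$. Nothing more can be approximated in time $o(\delta^{-r-1})$. The union of these groups is dense in the unitary group whenever the unconstrained system is approximately simultaneously controllable. For the molecule, with a common band for the three fields, the exponent is read from an explicit graph as soon as it exceeds two.
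\end{abstract}

\section{Introduction}

The rotation of a polar molecule in an electric field is a basic test case for the control of quantum systems with infinitely many levels, and it underlies the experiments on molecular alignment and orientation \cite{SS}. Boscain, Caponigro, and Sigalotti \cite{BCS12,BCS14} proved that a linear molecule is approximately controllable by three orthogonal fields of arbitrarily small amplitude. Their fields are weak, but they resonate with the rotational spectrum. The levels $\ell-1$ and $\ell$ are addressed through the frequency $2\ell$, so the proof uses an unbounded set of precisely placed frequencies.

An actual source emits in a limited band, which may contain none of these frequencies. Two questions then arise: what can still be reached, and how long does it take? We answer both in the weak-field limit, for every system with compact resolvent, energy bounded from below, and bounded control operators. Approximate controllability, up to a global phase, is never lost. The band determines the control time, which behaves as an integer power of the amplitude.

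\subsection{The model}

As in \cite{BCS12}, the molecule is a rigid rotor and its polarizability is neglected. In suitable units,
\begin{equation}\label{eq:rotor}
i\frac{\partial\psi}{\partial t}=-\Delta\psi+\big(u_1(t)x_1+u_2(t)x_2+u_3(t)x_3\big)\psi .
\end{equation}
Here $x_1,x_2,x_3$ are the Euclidean coordinates restricted to $\mathbb S^2$, $\Delta$ is the Laplace--Beltrami operator, and $\psi(t)$ belongs to the unit sphere $\mathcal S$ of $L^2(\mathbb S^2,\CC)$. The eigenvalues of $-\Delta$ are $\lambda_\ell=\ell(\ell+1)$, $\ell\in\NN=\{0,1,\dots\}$, with eigenspaces $\HH_\ell$ of dimension $2\ell+1$.

We call \emph{band} any nonempty open subset of $\RR$ which is symmetric about the origin. A typical example is $\{\xi : ||\xi|-\omega|<b\}$, with an arbitrary carrier $\omega\ge0$ and an arbitrarily small $b>0$. The \emph{spectrum} of a bounded function on $\RR$ is the support of its Fourier transform. We require that $u_j$ have spectrum in a band $\Omega_j$ and that $|u_j|\le\delta$ on the whole real line. A bound on $[0,T]$ alone would make the spectral constraint void, because functions with spectrum in a given band are dense in $C([0,T])$.

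\subsection{The main results}

Let $\psi(T;\psi^0,u)$ be the value at time $T$ of the solution of \eqref{eq:rotor} which equals $\psi^0$ at time $0$. Our first result says that any three bands suffice.

\begin{theorem}\label{th:rotor1}
Let $\Omega_1,\Omega_2,\Omega_3$ be bands, $\psi^0,\psi^1\in\mathcal S$, and $\eps,\delta>0$. There exist $T\ge0$ and real Schwartz functions $u_j$, with spectrum in $\Omega_j$ and $\sup_\RR|u_j|\le\delta$, such that $\|\psi^1-\psi(T;\psi^0,u)\|<\eps$.
\end{theorem}

The second result gives the minimal time when the three fields share a band $\Omega$. For a compact set $K\subset\Omega$, let $T_K(\delta,\eps)$ be the infimum of the times $T\geq 0$ at which $\|\psi^1-\psi(T;\psi^0,u)\|<\eps$ can be achieved by real fields with spectrum in $K$ and $\sup_\RR|u_j|\le\delta$. Let $\Gamma_r$ be the graph on $\NN$ in which $\ell<\ell'$ are joined if, for some integer $n\le r$,
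\begin{equation}\label{eq:edge}
n\ge\ell'-\ell,\qquad n\equiv\ell'-\ell\pmod 2,\qquad
\lambda_{\ell'}-\lambda_\ell\in\underbrace{\Omega+\dots+\Omega}_{n\text{ times}} .
\end{equation}
These conditions express the conservation of angular momentum, parity, and energy in a process involving $n$ photons. For a connected component $\Lambda$ of $\Gamma_r$, let $P_\Lambda$ be the orthogonal projection onto $\HH_\Lambda=\bigoplus_{\ell\in\Lambda}\HH_\ell$, and set
\begin{equation}\label{eq:dr}
d_r=\Big(\sum_\Lambda\big(\|P_\Lambda\psi^1\|-\|P_\Lambda\psi^0\|\big)^2\Big)^{1/2},\qquad r\ge2 .
\end{equation}

\begin{theorem}\label{th:rotor2}
For every band $\Omega$ and all $\psi^0,\psi^1\in\mathcal S$, the sequence $(d_r)$ is nonincreasing and tends to zero. If $r\ge3$ and $d_r<\eps<d_{r-1}$, then for every sufficiently large compact set $K\subset\Omega$ there exist $c,C>0$ such that
\[
c\,\delta^{-r}\le T_K(\delta,\eps)\le C\,\delta^{-r}
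\]
for all sufficiently small $\delta$. If $\eps>d_2$, the upper bound holds with $r=2$.
\end{theorem}

Take for instance $\Omega=(-b,b)$ with $b\le2$, so that the fields are slower than every rotational transition. Let $\psi^0$ be the ground state and let $\psi^1$ be a state whose highest occupied level is $N\ge1$. Then, for small $\eps$, the minimal time is of order $\delta^{-r}$, where
\begin{equation}\label{eq:example}
r\text{ is the least odd integer greater than }2N/b .
\end{equation}
Here and below the constants depend on the states, the accuracy, and the bands. We do not estimate this dependence.

Both theorems come from abstract results whose proofs meet three difficulties. First, the amplitude of an $r$-photon transition is a sum over $r!$ orderings and over the intermediate levels, and it can vanish by cancellation. We use analytic continuation in the frequencies to show that Lie brackets of length $r$ lie in the span of the amplitudes available in the band. Second, for $r\ge3$ the useful effect, of order $\delta^r$, is dominated by Stark shifts of order $\delta^2$, which are insensitive to the sign of the field. We let them run, and we act only when their accumulated effect is close to the identity. Third, a given transition may become resonant only at a very high order, so the short brackets have to be recovered from the long ones. This is done by means of unitarity and of the lower bound on the energy.

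Section~\ref{sec:frame} introduces the abstract setting and discusses earlier work. In Section~\ref{sec:main} we characterize what is attainable on each time scale. In Section~\ref{sec:dense} we show that controllability does not depend on the bands. Section~\ref{sec:mol} returns to the molecule.

\section{Abstract framework}\label{sec:frame}

\begin{definition}
Let $\HH$ be a separable infinite-dimensional complex Hilbert space, and consider
\begin{equation}\label{eq:main}
\frac{d\psi}{dt}=\big(A+u_1(t)B_1+\dots+u_p(t)B_p\big)\psi,\qquad u(t)\in\RR^p .
\end{equation}
Assumption $(\mathfrak A)$ consists of the following conditions:
\begin{description}
\item[$(\mathfrak A1)$] $A=-iH_0$, where $H_0$ is self-adjoint, bounded from below, and has compact resolvent;
\item[$(\mathfrak A2)$] $B_1,\dots,B_p$ are bounded and skew-adjoint;
\item[$(\mathfrak A3)$] $\Omega=(\Omega_1,\dots,\Omega_p)$ is a $p$-tuple of bands.
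\end{description}
\end{definition}

Multiple eigenvalues and repeated gaps are allowed. Every locally integrable control defines a unitary propagator $\pro^u_T$ from time $0$ to time $T$, and Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|\pro^u_T-\pro^v_T\|\le\sum_j\|B_j\|\,\|u_j-v_j\|_{L^1(0,T)} .
\end{equation}
The unitary group $\mathbf U(\HH)$ carries the strong topology, for which it is a topological group.

\begin{definition}
System \eqref{eq:main} is \emph{approximately controllable} if, for every unit vector $\psi$, the vectors $\pro^u_T\psi$, with $T\ge0$ and $u$ piecewise constant and otherwise unconstrained, are dense in the unit sphere. It is \emph{approximately simultaneously controllable} if these propagators are dense in $\mathbf U(\HH)$.
\end{definition}

\begin{definition}
We write $K\Subset\Omega$ if $K=(K_1,\dots,K_p)$, where each $K_j$ is a nonempty compact symmetric subset of $\Omega_j$. We denote by $\UU(K,\delta)$ the set of continuous $u:\RR\to\RR^p$ such that each $u_j$ has spectrum in $K_j$ and $\sup_\RR|u_j|\le\delta$. Given unit vectors $\psi^0,\psi^1$, we set
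\[
T_K(\delta,\eps)=\inf\{T\ge0 : \|\psi^1-\pro^u_T\psi^0\|<\eps\text{ for some }u\in\UU(K,\delta)\}.
\]
\end{definition}

\subsection{Short review of related results}

Exact controllability on the unit sphere is impossible under $(\mathfrak A)$ \cite{BMS}. Sufficient conditions for approximate controllability were obtained by Lyapunov methods \cite{Ner} and by geometric methods \cite{CMSB,BCCS,BCS12,BCS14}, and the latter also apply to symmetric tops \cite{BPS}. The geometric methods rest on first-order resonance. A resonant periodic field of amplitude $\delta$ performs a nondegenerate transition in time $O(\delta^{-1})$ \cite{Cha12}, and this order cannot be improved \cite[Proposition~4.6]{CMSB}. This corresponds to the case $r=1$ below. The trade-off between the size of the control and the transfer time is discussed among the open questions of \cite{open}, and recent time bounds for the planar rotor are given in \cite{Cha26}.

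Other strategies avoid resonance by giving up smallness. Adiabatic control \cite{BCMS} uses slow fields, which must be large enough to reach eigenvalue intersections. Small-time controllability, now known on spheres and on general compact manifolds for suitable potentials \cite{CP,Par,BDP}, uses large and rapidly varying fields. For finite bandwidth, Lloyd and Montangero \cite{LM} give an information-theoretic lower bound on the control time in finite dimension, and Hirose and Cappellaro \cite{HC} study the time-optimal control of a qubit. We know of no earlier proof of controllability, and of no sharp time estimate, for an infinite-dimensional system with weak controls in an arbitrary band.

Several ingredients of the proof are classical. Sinusoids whose frequencies satisfy a single integer relation were used by Sussmann and Liu to generate brackets in driftless systems, with large and fast controls (see \cite{Liu}). The expression of a nonlinear response as a Laplace transform of commutators is Kubo's formula \cite{Kubo}. The lower bound on the time uses a resonant normal form, of the kind employed for instance in \cite{BGMR}.

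\subsection{Notation}

Let $\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of $H_0$, let $P_0,P_1,\dots$ be the eigenprojections, and let $\Sigma=\{\lambda_a-\lambda_b : a,b\in\NN\}$. For a bounded operator $X$ and $t,\sigma\in\RR$, set
\[
\Theta_tX=e^{-tA}Xe^{tA},\qquad \EE_\sigma X=\sum_{\lambda_a-\lambda_b=\sigma}P_aXP_b .
\]
The sum converges strongly, $\|\EE_\sigma X\|\le\|X\|$, and $\Theta_t\EE_\sigma X=e^{i\sigma t}\EE_\sigma X$. We say that $X$ has \emph{frequency} $\sigma$ if $X=\EE_\sigma X$. The vectors $e_1,\dots,e_p$ form the canonical basis of $\RR^p$. For a nonzero $\nu\in\NN^p$ we write $|\nu|=\sum_j\nu_j$, and $\Omega_\nu$ is the Minkowski sum of $\nu_1$ copies of $\Omega_1$, \dots, $\nu_p$ copies of $\Omega_p$. The set $K_\nu$ is defined in the same way.

The space of bounded operators is the dual of the trace class. For subspaces of this space and for linear forms on it, the words \emph{closed} and \emph{continuous} always refer to the weak$^*$ topology.

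\section{Main abstract result: attainable propagators on each time scale}\label{sec:main}

A \emph{bracket} of length $m\ge1$ is an operator
\begin{equation}\label{eq:bracket}
X=[\cdots[[\EE_{\sigma_1}B_{j_1},\EE_{\sigma_2}B_{j_2}],\EE_{\sigma_3}B_{j_3}],\dots,\EE_{\sigma_m}B_{j_m}] .
\end{equation}
It has frequency $\sigma=\sigma_1+\dots+\sigma_m$, and its \emph{type} is $\nu=e_{j_1}+\dots+e_{j_m}$. We call it \emph{resonant} if $\sigma\in\Omega_\nu$. Notice that no condition is imposed on the individual frequencies $\sigma_l$.

For $r\in\NN$, let $G_r$ be the closed subgroup of $\mathbf U(\HH)$ generated by the operators $e^{tA}$ and $e^{zX-\bar zX^*}$, where $t\in\RR$, $z\in\CC$, and $X$ is a resonant bracket of length at most $r$.

\begin{theorem}[Time scales]\label{th:scales}
Assume $(\mathfrak A)$ and let $r\in\NN$.
\begin{enumerate}
\item[(i)] Let $\hat\pro\in G_r$, let $\Psi$ be a finite set of unit vectors, and let $\eps>0$. There exist $K\Subset\Omega$ and $C>0$ such that, for every sufficiently small $\delta$, some $T\in[0,C\delta^{-r}]$ and some Schwartz function $u\in\UU(K,\delta)$ satisfy
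\[
\max_{\psi\in\Psi}\|\hat\pro\psi-\pro^u_T\psi\|<\eps,\qquad \int_{\RR\setminus[0,T]}|u(t)|\,dt\le C\delta .
\]
\item[(ii)] For every $K\Subset\Omega$ there exists $C>0$ such that, for all $\delta\in(0,1]$, $u\in\UU(K,\delta)$, and $T\ge0$,
\[
\inf_{\hat\pro\in G_r}\|\pro^u_T-\hat\pro\|\le C(\delta+\delta^{r+1}T)
\]
in operator norm.
\end{enumerate}
\end{theorem}

Thus $G_r$ is the set of propagators that can be approximated in time $O(\delta^{-r})$, and also the set of those that can be approximated in time $o(\delta^{-r-1})$. The second inequality in (i) shows that the tails of the field, before time $0$ and after time $T$, have a negligible effect.

\begin{corollary}\label{cor:time}
Assume $(\mathfrak A)$, let $\psi^0,\psi^1$ be unit vectors, and let $r\ge1$. If $\eps>\dist(\psi^1,G_r\psi^0)$, then $T_K(\delta,\eps)=O(\delta^{-r})$ as $\delta\to0$ for every sufficiently large $K\Subset\Omega$. If $\eps<\dist(\psi^1,G_{r-1}\psi^0)$, then for every $K\Subset\Omega$ there is $c>0$ such that $T_K(\delta,\eps)\ge c\delta^{-r}$ for small $\delta$.
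\end{corollary}

Indeed, the first assertion follows from (i). For the second, (ii) shows that every admissible time satisfies $\dist(\psi^1,G_{r-1}\psi^0)\le\eps+C(\delta+\delta^rT)$. The rest of the section is devoted to the proof of Theorem~\ref{th:scales}.

\subsection{Preliminaries}

For a closed subgroup $G$ of $\mathbf U(\HH)$, let $\fl(G)$ be the complex span of the bounded skew-adjoint operators $Y$ such that $e^{tY}\in G$ for all $t\in\RR$.

\begin{lemma}\label{lem:prelim}
(a) Let $X$ be bounded and let $f$ be a continuous linear form. Then $t\mapsto f(\Theta_tX)$ is almost periodic, with Fourier coefficients $f(\EE_\sigma X)$, and $f\circ\EE_\sigma$ is continuous. Consequently, $X$ lies in the closed span of the operators $\EE_\sigma X$, and a closed complex subspace which is invariant under all $\Theta_t$ is invariant under all $\EE_\sigma$.

(b) The space $\fl(G)$ is a closed Lie algebra, stable under taking adjoints, and $e^Y\in G$ for each of its skew-adjoint elements $Y$.
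\end{lemma}

\begin{proof}
The first assertion of (a) is clear if $f$ depends on finitely many blocks $P_aXP_b$, and such forms are norm dense among the continuous ones. The consequences follow from the Hahn--Banach theorem and the uniqueness theorem for almost periodic functions.

For (b), let $\mathfrak k$ be the set of the operators $Y$ in the definition of $\fl(G)$. The Lie product and commutator formulas show that it is a real Lie algebra. Its unit ball is strongly closed, since the exponential is strongly continuous on bounded sets. This ball is convex, hence closed for the weak operator topology, hence weak$^*$ closed. By the Krein--\v Smulian theorem $\mathfrak k$ is closed. It remains to note that $X\in\fl(G)$ if and only if $X-X^*$ and $i(X+X^*)$ belong to $\mathfrak k$.
\end{proof}

Let $\fg_\nu$ be the closed complex span of all brackets of type $\nu$, resonant or not. It is invariant under $\Theta_t$ and under taking adjoints. By Lemma~\ref{lem:prelim}, the Jacobi identity, and the separate continuity of the product,
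\begin{equation}\label{eq:graded}
B_j\in\fg_{e_j},\qquad[\fg_\mu,\fg_\nu]\subset\fg_{\mu+\nu},\qquad
\EE_\sigma\fg_\nu\subset\fl(G_{|\nu|})\ \text{ if }\sigma\in\Omega_\nu .
\end{equation}

\subsection{Interaction framework}

For $u\in L^1(\RR,\RR^p)$, set $V_u(t)=\sum_ju_j(t)\Theta_tB_j$ and
\begin{equation}\label{eq:dyson}
S(u)=I+\sum_{n\ge1}\int_{t_1<\dots<t_n}V_u(t_n)\cdots V_u(t_1)\,dt_1\cdots dt_n ,
\end{equation}
the integrals being taken in the strong sense. This is the unitary propagator of $\dot y=V_u(t)y$ from $-\infty$ to $+\infty$. As in \eqref{eq:duhamel}, the map $S$ is Lipschitz on $L^1$. We have $\pro^u_T=e^{TA}S(u\mathbf 1_{[0,T]})$, and $S(u+v)=S(v)S(u)$ if the support of $u$ precedes that of $v$.

\subsection{First step: a multiphoton pulse}

In the first three steps we fix a resonant bracket $X$ as in \eqref{eq:bracket}, of length $m$ and frequency $\sigma$, and we write $C_l=B_{j_l}$. We say that $\omega\in\Omega_{j_1}\times\dots\times\Omega_{j_m}$ is \emph{generic} if
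\[
\omega_1+\dots+\omega_m=\sigma\qquad\text{and}\qquad k\cdot\omega\notin\Sigma\ \text{ for all }k\in\ZZ^m\setminus\ZZ(1,\dots,1).
\]
Since $X$ is resonant and $\Sigma$ is countable, the generic points are dense in a nonempty open subset of the hyperplane $\sum_l\omega_l=\sigma$.

Let $\rho(\mu)=(i(H_0-\mu))^{-1}$. We define the \emph{amplitude} $R(\omega)$ by its blocks. They vanish unless $\lambda_a-\lambda_b=\sigma$, in which case
\begin{equation}\label{eq:R}
P_aR(\omega)P_b=\sum_{\pi}P_aC_{\pi(m)}\,\rho(\mu_{m-1})\,C_{\pi(m-1)}\cdots\rho(\mu_1)\,C_{\pi(1)}P_b .
\end{equation}
Here $\pi$ runs over the permutations of $\{1,\dots,m\}$ and $\mu_l=\lambda_b+\omega_{\pi(1)}+\dots+\omega_{\pi(l)}$. For generic $\omega$, none of $\mu_1,\dots,\mu_{m-1}$ is an eigenvalue. The operator $R(\omega)$ and its blockwise adjoint $R(\omega)^*$ may be unbounded, and we only apply them to finite sums of eigenvectors.

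Let $g$ be a real Schwartz function with integral $1$ and spectrum in $[-\gamma,\gamma]$. Set
\[
L=\delta^{-1/(2m)},\qquad h=\delta^mL,\qquad \chi=g*\mathbf 1_{[L,2L]} .
\]
As $\delta\to0$ we have $h\to0$, $\delta L\to0$, and $(\delta L)^{m+1}=o(h)$. For $z\in\CC$ and $\tau\in\RR$, define the pulse
\begin{equation}\label{eq:pulse}
u_{\omega,z,\tau}(t)=\delta\,\chi(t-\tau)\sum_{l=1}^m\big(z_le^{-i\omega_lt}+\bar z_le^{i\omega_lt}\big)e_{j_l},
\qquad z_1=z,\quad z_2=\dots=z_m=1 .
\end{equation}
Its $L^1$ norm is $O(\delta L)$, so that $S(u_{\omega,z,\tau})=I+o(1)$. Its $L^1$ norm outside $[\tau,\tau+3L]$ is $O(L^{-n})$ for every $n$, and in particular $o(h)$.

\begin{lemma}\label{lem:pulse}
Let $\omega$ be generic, $z\in\CC$, and $\Pi=P_0+\dots+P_N$. If $\gamma$ is small enough, depending on $\omega$ and $N$, then
\[
S(u_{\omega,z,\tau})\Pi=D+h\big(zR(\omega)-\bar zR(\omega)^*\big)\Pi+o(h)
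\]
in norm as $\delta\to0$, uniformly in $\tau$. The operator $D$ depends on $\delta$, satisfies $D=\Pi D\Pi=\Pi+o(1)$, and is independent of $\tau$ and of the argument of $z$.
\end{lemma}

\begin{proof}
The terms of \eqref{eq:dyson} with $n>m$ add up to $O((\delta L)^{m+1})=o(h)$. Expand the others according to \eqref{eq:pulse}. To each resulting term associate $k\in\ZZ^m$, where $k_l$ is the number of factors $z_le^{-i\omega_lt}$ minus the number of factors $\bar z_le^{i\omega_lt}$. Then $\sum_l|k_l|\le n\le m$. The spectrum of $H_0$ is discrete, so we can choose $\gamma$ such that, for all these $k$, all $b\le N$, and all $a$,
\begin{equation}\label{eq:gamma}
\lambda_a-\lambda_b-k\cdot\omega=0\qquad\text{or}\qquad|\lambda_a-\lambda_b-k\cdot\omega|>2m\gamma .
\end{equation}

Consider the block $(a,b)$ of one term, with $b\le N$. Take $t=t_1$ and $t_l'=t_l-t_1$ as variables. The integral in $t$ is
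\[
\int_\RR e^{it(\lambda_a-\lambda_b-k\cdot\omega)}\prod_{l=1}^n\chi(t+t'_l-\tau)\,dt .
\]
The product has spectrum in $[-m\gamma,m\gamma]$. By \eqref{eq:gamma}, the integral vanishes unless $\lambda_a-\lambda_b=k\cdot\omega$, and in that case it does not depend on $\tau$. Since $\omega$ is generic, only $k=0$ and $k=\pm(1,\dots,1)$ contribute. The terms with $k=0$ have $a=b$ and depend on $z$ only through $|z|$. Their sum, including the term $\Pi$, is $D$.

If $k=(1,\dots,1)$, then $n=m$, $\lambda_a-\lambda_b=\sigma$, and the term corresponds to a permutation $\pi$. For $\mu\in\{\mu_1,\dots,\mu_{m-1}\}$, condition \eqref{eq:gamma} provides an operator-valued Schwartz function $\kappa_\mu$ such that $\int\kappa_\mu(t)e^{-i\xi t}dt=\rho(\mu-\xi)$ for $|\xi|\le m\gamma$. If $F$ is a Schwartz function with spectrum in $[-m\gamma,m\gamma]$, then
\[
\int_{-\infty}^te^{is(H_0-\mu)}F(s)\,ds=e^{it(H_0-\mu)}(\kappa_\mu*F)(t),
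\]
as one sees by projecting on an eigenspace and differentiating. Applying this identity $m-1$ times, we write the block of our term as
\[
z\delta^m\int_{\RR^{m-1}}P_aC_{\pi(m)}\kappa_{\mu_{m-1}}(s_{m-1})C_{\pi(m-1)}\cdots\kappa_{\mu_1}(s_1)C_{\pi(1)}P_b\;I_L(s)\,ds,
\]
where $I_L(s)=\int_\RR\chi(t)\prod_{l=1}^{m-1}\chi(t-s_l-\dots-s_{m-1})\,dt$. We have $|I_L(s)|\le\|g\|_{L^1}^mL$. Moreover $I_L(s)/L\to1$ for each $s$, because a fixed translate of $\chi$ stays at bounded $L^1$ distance from $\mathbf 1_{[L,2L]}$. By dominated convergence, the sum over $\pi$ is $hzP_aR(\omega)P_b+o(h)$.

The terms with $k=-(1,\dots,1)$ give the same expression with $(z,\omega,\sigma)$ replaced by $(\bar z,-\omega,-\sigma)$. The corresponding amplitude is $-R(\omega)^*$. This follows by reversing the permutations in \eqref{eq:R}, since the $2m-1$ factors $C_l$ and $\rho(\mu_l)$ are skew-adjoint.
\end{proof}

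\subsection{Second step: from amplitudes to brackets}

\begin{lemma}\label{lem:span}
For every finite set $Q$ of pairs $(a,b)$ with $\lambda_a-\lambda_b=\sigma$, there exist generic points $\omega^1,\dots,\omega^q$ and $c_1,\dots,c_q\in\CC$ such that
\[
P_aXP_b=\sum_{\alpha=1}^qc_\alpha P_aR(\omega^\alpha)P_b\qquad\text{for all }(a,b)\in Q .
\]
\end{lemma}

\begin{proof}
If $m=1$, then $R(\sigma)=X$. Let $m\ge2$, and let $f$ be a linear form which depends only on the blocks in $Q$ and vanishes on $R(\omega)$ for every generic $\omega$. We must show that $f(X)=0$.

Use $\omega_2,\dots,\omega_m$ as coordinates on the hyperplane $\sum_l\omega_l=\sigma$. By \eqref{eq:R}, $f(R(\omega))$ is holomorphic on the complement in $\CC^{m-1}$ of a locally finite union of complex hyperplanes. This set is connected, and the function vanishes on a real neighborhood of a generic point. Hence it vanishes identically. In particular it vanishes when $\operatorname{Im}\omega_l>0$ for $l=2,\dots,m$.

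For such $\omega$, and for complex parameters $\zeta_l$, solve on $(-\infty,0]$ the equation
\[
\dot Y=VY,\qquad Y(-\infty)=I,\qquad V(t)=\sum_{l=2}^m\zeta_le^{-i\omega_lt}\,\Theta_tC_l .
\]
We compute in two ways the coefficient of $\zeta_2\cdots\zeta_m$ in $P_aY(0)^{-1}C_1Y(0)P_b$. Integrating the Dyson series of $Y$ and of $Y^{-1}$, we see that an ordered list of indices $(l_1,\dots,l_n)$ contributes to $Y(0)P_b$ and to $P_aY(0)^{-1}$, respectively, the monomial $\zeta_{l_1}\cdots\zeta_{l_n}$ times
\begin{gather*}
\rho(\lambda_b+\omega_{l_1}+\dots+\omega_{l_n})\,C_{l_n}\cdots\rho(\lambda_b+\omega_{l_1})\,C_{l_1}P_b,\\
P_aC_{l_1}\,\rho(\lambda_a-\omega_{l_1})\cdots C_{l_n}\,\rho(\lambda_a-\omega_{l_1}-\dots-\omega_{l_n}).
\end{gather*}
Since $\lambda_a=\lambda_b+\omega_1+\dots+\omega_m$, the coefficient is the sum \eqref{eq:R}, with the permutations sorted according to the position of $C_1$.

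On the other hand, we can iterate the identity $\frac{d}{dt}(Y^{-1}ZY)=Y^{-1}[Z,V]Y$, valid for constant $Z$. This yields
\[
0=f(R(\omega))=\int_{(-\infty,0)^{m-1}}e^{-i(\omega_2t_2+\dots+\omega_mt_m)}f\big(M(t_2,\dots,t_m)\big)\,dt_2\cdots dt_m,
\]
where $M$ is obtained by bracketing $C_1$ successively with the operators $\Theta_{t_l}C_l$, in order of decreasing times. The function $f(M)$ is bounded, and it is continuous where the times are distinct. By the injectivity of the Laplace transform,
\[
f\big([\cdots[C_1,\Theta_{t_2}C_2],\dots,\Theta_{t_m}C_m]\big)=0\qquad\text{for }0>t_2>\dots>t_m .
\]
As a function of $t_m$, this expression is almost periodic and vanishes on a half-line. Its Fourier coefficients are therefore zero, and by Lemma~\ref{lem:prelim} we may replace $\Theta_{t_m}C_m$ by $\EE_{\sigma_m}C_m$. We then do the same with $t_{m-1},\dots,t_2$. Finally, $f=f\circ\EE_\sigma$, so that $C_1$ may be replaced by $\EE_{\sigma_1}C_1$. This gives $f(X)=0$.
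\end{proof}

\subsection{Third step: compensation of the Stark shifts}

We now prove Theorem~\ref{th:scales}(i). Let $\mathcal A_r$ be the set of all $\hat\pro\in\mathbf U(\HH)$ for which the conclusion of (i) holds for every $\Psi$ and $\eps$, with the bounds on $\sup|u_j|$ and on the tails replaced by
\begin{equation}\label{eq:envelope}
|u(t)|\le C\delta\,\big(1+\dist(t,[0,T])\big)^{-2},\qquad t\in\RR .
\end{equation}
Since $\delta$ can be replaced by $\delta/C$, it is enough to prove that $G_r\subset\mathcal A_r$.

The set $\mathcal A_r$ is closed. It is also a semigroup. Indeed, if $(u,T)$ and $(u',T')$ satisfy \eqref{eq:envelope}, then so does $(u+u'(\cdot-T),T+T')$, with a larger constant, and by \eqref{eq:duhamel} its propagator is $\pro^{u'}_{T'}\pro^u_T+O(\delta)$. The free evolution of a finite set of vectors is almost periodic, so the control $u=0$ shows that $e^{tA}\in\mathcal A_r$ for all $t\in\RR$. The generators of $G_r$ form a symmetric set. We are thus left to prove that $e^Z\in\mathcal A_r$, where $Z=zX-\bar zX^*$ and $m\le r$.

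Fix $\Psi$ and $\eta>0$. Let $\Pi=P_0+\dots+P_N$, and for $\psi\in\Psi$ set $x(s)=e^{s\Pi Z\Pi}\Pi\psi$. As $N\to\infty$, $x(s)$ tends to $e^{sZ}\psi$ uniformly on $[0,1]$. We can therefore fix $N$ so that
\begin{equation}\label{eq:galerkin}
\|x(s)-e^{sZ}\psi\|\le\eta,\qquad\|(I-\Pi)Zx(s)\|\le\eta\qquad(s\in[0,1],\ \psi\in\Psi).
\end{equation}
Apply Lemma~\ref{lem:span} to the pairs with $\min(a,b)\le N$, and multiply the coefficients by $z/2$. We obtain
\[
\sum_{\alpha=1}^q\big(c_\alpha R(\omega^\alpha)-\bar c_\alpha R(\omega^\alpha)^*\big)\Pi=\tfrac12Z\Pi .
\]
Fix $\gamma$ such that Lemma~\ref{lem:pulse} applies to every $\omega^\alpha$, and $[\omega^\alpha_l-\gamma,\omega^\alpha_l+\gamma]\subset\Omega_{j_l}$ for all $\alpha$ and $l$. From now on only $\delta$ varies.

A \emph{cycle} of sign $\pm$ is a sequence of $2q$ pulses \eqref{eq:pulse}, whose delays $\tau$ increase by steps of $3L$ and whose parameters $(\omega,z)$ are
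\[
(\omega^1,c_1),\dots,(\omega^q,c_q),\ (\omega^1,\pm c_1),\dots,(\omega^q,\pm c_q).
\]
Let $W^\pm$ be the time-ordered product of the corresponding operators $S$. Each factor is $I+o(1)$, so Lemma~\ref{lem:pulse} gives
\begin{equation}\label{eq:cycle}
W^+\Pi=D+hZ\Pi+o(h),\qquad W^-\Pi=D+o(h),
\end{equation}
uniformly in the starting time of the cycle. The operator $D=\Pi D\Pi=\Pi+o(1)$ is the same for both signs and for all starting times. As $W^-$ is unitary, $D^*D=\Pi+o(h)$. Replacing $D$ by its polar factor, we may assume that it is a unitary operator of $\Pi\HH$.

The drift $D$ may differ from $\Pi$ by much more than $h$. Its powers, however, are often close to $\Pi$, uniformly in $\delta$. To see this, cover the unitary group of $\Pi\HH$ by $J$ sets of diameter at most $\eta$, with $J$ independent of $\delta$, and let $M=\lfloor1/h\rfloor$. One of these sets contains $D^n$ for at least $M+1$ exponents $n\in\{0,\dots,JM\}$. Subtracting the smallest exponent, we find
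\[
0=n_0<n_1<\dots<n_M\le JM,\qquad\|D^{n_k}-\Pi\|\le\eta .
\]
Starting at time $0$, we apply $n_M$ consecutive cycles. The $n$-th cycle has sign $+$ if $n\in\{n_1,\dots,n_M\}$, and sign $-$ otherwise. Let $W_n$ be its operator.

For $0\le n\le n_M$ set $y_n=D^nx(kh)$, where $k$ is the largest index such that $n_k\le n$. If the $n$-th cycle has sign $-$, then $W_ny_{n-1}-y_n=o(h)$. If $n=n_k$, then, writing $x=x((k-1)h)$,
\[
W_ny_{n-1}-y_n=h\big(ZD^{n-1}x-D^n\Pi Zx\big)+o(h).
\]
By \eqref{eq:galerkin} and the choice of $n_k$, this has norm at most $(2\|Z\|+1)\eta h+o(h)$. The operators $W_n$ are unitary and $n_M\le J/h$, so these errors add up to at most $(2\|Z\|+1)\eta+o(1)$. Since $\|\psi-y_0\|\le\eta$ and $\|y_{n_M}-e^Z\psi\|\le2\eta+o(1)$, we get
\begin{equation}\label{eq:final}
\|W_{n_M}\cdots W_1\psi-e^Z\psi\|\le(2\|Z\|+4)\eta+o(1),\qquad\psi\in\Psi .
\end{equation}

The cycles fill an interval $[0,T']$ with
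\[
T'=6qL\,n_M\le6qJL/h=6qJ\delta^{-m}.
\]
By almost periodicity we can choose $T\ge T'$, with $T-T'$ bounded independently of $\delta$, such that $\|e^{TA}e^Z\psi-e^Z\psi\|\le\eta$ for all $\psi\in\Psi$. Let $u$ be the sum of all the pulses. There are $O(1/h)$ of them, and each has $L^1$ norm $o(h)$ outside its own interval. Hence $\pro^u_T=e^{TA}W_{n_M}\cdots W_1+o(1)$. By \eqref{eq:final}, $\|\pro^u_T\psi-e^Z\psi\|<\eps$ on $\Psi$, provided that $\eta$ and then $\delta$ are small enough.

Finally, $u$ is the sum of $2qm$ terms of the form $\delta(g*\beta)(t)e^{\pm i\omega^\alpha_lt}e_{j_l}$, where $\beta$ is supported in $[0,T]$ and is bounded independently of $\delta$. So $u$ is a Schwartz function, it satisfies \eqref{eq:envelope}, and its spectrum lies in a fixed $K\Subset\Omega$. This proves (i).\hfill$\Box$

\subsection{Fourth step: lower bound on the time}

We turn to Theorem~\ref{th:scales}(ii). Fix $K\Subset\Omega$. Let $\mathcal F_\nu$ be the space of bounded functions on $\RR$, with values in the skew-adjoint elements of $\fg_\nu$, whose matrix elements are continuous and have spectrum in $K_\nu$. These functions are Lipschitz in operator norm, by Bernstein's inequality. By \eqref{eq:graded} we have $[\mathcal F_\mu,\mathcal F_\nu]\subset\mathcal F_{\mu+\nu}$. We write $\partial Y=F$ when $\frac d{dt}\big(\Theta_tY(t)\big)=\Theta_tF(t)$ in the strong sense.

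\begin{lemma}\label{lem:homological}
For every $F\in\mathcal F_\nu$ there exist $Y,Z\in\mathcal F_\nu$ such that $\partial Y=F-Z$, $Z(t)\in\fl(G_{|\nu|})$ for all $t$, and $\|Y\|_\infty+\|Z\|_\infty\le C\|F\|_\infty$. The constant $C$ depends only on $K$, $\Omega$, and $\nu$.
\end{lemma}

\begin{proof}
Choose real even functions $\varphi_0,\varphi\in C_c^\infty(\Omega_\nu)$, with $\varphi_0=1$ near $K_\nu$ and $\varphi=1$ near the support of $\varphi_0$. The function
\[
\Phi(\xi,\sigma)=\frac{\varphi_0(\xi)(1-\varphi(\sigma))}{i(\xi+\sigma)}
\]
is smooth, belongs to $H^2(\RR^2)$, and satisfies $\Phi(-\xi,-\sigma)=\overline{\Phi(\xi,\sigma)}$. Hence there are real integrable functions $w$ and $w_0$ such that $\Phi(\xi,\sigma)=\iint w(s,s')e^{i(s\xi+s'\sigma)}ds\,ds'$ and $\varphi(\sigma)=\int w_0(s)e^{is\sigma}ds$. Set
\[
Y(t)=\iint w(s,s')\,\Theta_{s'}F(t+s)\,ds\,ds',\qquad Z(t)=\int w_0(s)\,\Theta_sF(t)\,ds .
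\]
These functions belong to $\mathcal F_\nu$ and satisfy the required bound. On a block of frequency $\sigma$ we have $Z=\varphi(\sigma)F$ and $\dot Y+i\sigma Y=(1-\varphi(\sigma))F$. The integrated form of $\partial Y=F-Z$ therefore holds on each block, and hence strongly. Finally, $\EE_\sigma Z(t)=0$ unless $\sigma\in\Omega_\nu$. Thus $Z(t)\in\fl(G_{|\nu|})$, by \eqref{eq:graded} and Lemma~\ref{lem:prelim}.
\end{proof}

Let $u\in\UU(K,\delta)$, so that $u_jB_j\in\mathcal F_{e_j}$. We look for $Y=\sum_{1\le|\nu|\le r}Y_\nu$ with $Y_\nu,\partial Y_\nu\in\mathcal F_\nu$. Differentiation in the interaction picture shows that $e^{-Y(t)}\pro^u_te^{Y(0)}$ is the propagator of $A+M(t)$, where
\[
M=e^{-\ad Y}\sum_ju_jB_j-\int_0^1e^{-s\ad Y}\,\partial Y\,ds .
\]
Expand the exponentials. For $|\nu|\le r$, the part of type $\nu$ is $F_\nu-\partial Y_\nu$, where $F_\nu\in\mathcal F_\nu$ is a Lie polynomial in the $u_jB_j$ and in the $Y_\mu,\partial Y_\mu$ with $|\mu|<|\nu|$. We define $Y_\nu$ and $Z_\nu$ recursively, by applying Lemma~\ref{lem:homological} to $F_\nu$. By induction $F_\nu$, $Y_\nu$, $\partial Y_\nu$, and $Z_\nu$ are $O(\delta^{|\nu|})$, uniformly in $t$ and $u$. Therefore
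\[
Y=O(\delta),\qquad M=Z+O(\delta^{r+1}),\qquad Z(t)=\sum_{1\le|\nu|\le r}Z_\nu(t)\in\fl(G_r).
\]
The propagator $\hat\pro$ of $A+Z(t)$ on $[0,T]$ belongs to $G_r$, as one sees by approximating $Z$ by step functions and applying the Trotter formula. By Duhamel's formula, $\|\pro^u_T-\hat\pro\|\le C(\delta+\delta^{r+1}T)$. This completes the proof of Theorem~\ref{th:scales}.\hfill$\Box$

\section{Controllability with arbitrary bands}\label{sec:dense}

Let $G_\infty$ be the closure of $\bigcup_rG_r$. By Theorem~\ref{th:scales}(i), its elements can be approximated by means of arbitrarily weak controls with spectrum in the bands. The next result says that such controls can imitate every control of zero mean, whatever its size and its frequencies.

\begin{theorem}[Independence of the bands]\label{th:dense}
Assume $(\mathfrak A)$.
\begin{enumerate}
\item[(i)] If $v\in L^1([0,T],\RR^p)$ and $\int_0^Tv(t)\,dt=0$, then $\pro^v_T\in G_\infty$.
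\item[(ii)] If \eqref{eq:main} is approximately simultaneously controllable, then $G_\infty=\mathbf U(\HH)$.
\item[(iii)] If \eqref{eq:main} is approximately controllable, then $\{e^{i\theta}\hat\pro\psi : \theta\in\RR,\ \hat\pro\in G_\infty\}$ is dense in the unit sphere for every unit vector $\psi$.
\end{enumerate}
\end{theorem}

The lower bound on $H_0$ cannot be dropped from (i). For $H_0=-i\partial_\theta$ and $B_1=-i\cos\theta$ on the circle, all brackets of length at least two vanish. If $1\notin\Omega_1$, every $G_r$ then reduces to the rotations, whereas $\pro^v_T$ is not a rotation when $\int_0^Tv(t)e^{it}dt\ne0$.

Let $\fg$ be the closed complex span of all brackets, and let $\fg'$ be that of the brackets of length at least two. Both are invariant under $\Theta_t$ and under taking adjoints, and $[\fg,\fg]\subset\fg'\subset\fg$.

\begin{lemma}\label{lem:liouville}
We have $\fg'\subset\fl(G_\infty)$.
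\end{lemma}

\begin{proof}
Fix $\sigma\in\RR$. We first check that $\sigma\in\Omega_\nu$ whenever $|\nu|$ is large. Choose $b,\bar w>0$ and $w_j\in[0,\bar w]$ such that $\pm w_j+(-b,b)\subset\Omega_j$ for all $j$. In a sum of terms $\pm w_j$, the signs can be chosen one after the other so that the partial sums stay in $[-\bar w,\bar w]$. Hence $\Omega_\nu$ contains an open interval of radius $|\nu|b$ centered in $[-\bar w,\bar w]$, which proves the claim.

Let $f$ be a continuous linear form vanishing on $\fl(G_\infty)$, and let $f_\sigma=f\circ\EE_\sigma$. By \eqref{eq:graded}, $f_\sigma$ vanishes on $\fg_\nu$ for all large $|\nu|$. Let $n\ge2$, and let $Y_1,\dots,Y_n$ be skew-adjoint elements of $\sum_j\fg_{e_j}$. The entire function
\[
(s_2,\dots,s_n)\mapsto f_\sigma\big(e^{s_n\ad Y_n}\cdots e^{s_2\ad Y_2}Y_1\big)
\]
is then a polynomial. It is bounded on $\RR^{n-1}$, because the argument of $f_\sigma$ is unitarily conjugate to $Y_1$. So it is constant, and the coefficient of $s_2\cdots s_n$ gives $f_\sigma([Y_n,\cdots[Y_2,Y_1]\cdots])=0$. By multilinearity, $f_\sigma$ vanishes on every bracket of length $n$. Each bracket has a frequency, and $\sigma$ is arbitrary, so $f$ vanishes on $\fg'$. We conclude by the Hahn--Banach theorem.
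\end{proof}

\begin{lemma}\label{lem:center}
There exist skew-adjoint operators $Z_1,\dots,Z_p\in\fg$, which commute with each other and with every $P_a$, such that $B_j-Z_j\in\fg'$ for all $j$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed group generated by the exponentials of the skew-adjoint elements of $\EE_0\fg\subset\fg$. It is compact, being a closed subgroup of $\prod_a\mathbf U(P_a\HH)$. Since $[\fg,\fg]\subset\fg'$, we have $cXc^{-1}-X\in\fg'$ for all $X\in\fg$ when $c$ is one of the generators. By composition and passage to the limit, the same holds for all $c\in\mathcal C$. The average $X^\natural=\int_{\mathcal C}cXc^{-1}dc$ with respect to the normalized Haar measure therefore satisfies $X^\natural-X\in\fg'$. Moreover, $X^\natural$ commutes with $\mathcal C$, and hence with $\EE_0\fg$.

Let $\sigma<0$ and $Y=(\EE_\sigma B_j)^\natural$. Then $Y\in\fg$ has frequency $\sigma$, so $[Y,Y^*]$ belongs to $\EE_0\fg$ and commutes with $Y$. By the Kleinecke--Shirokov theorem \cite{Kle}, a commutator of two bounded operators which commutes with one of them has spectral radius zero. As $[Y,Y^*]$ is self-adjoint, it vanishes, that is, $Y$ is normal. Since $Y$ lowers the energy by $|\sigma|$ and $H_0$ is bounded from below, for each $b$ there is $n$ such that $Y^nP_b=0$. For a normal operator $\ker Y^n=\ker Y$. Thus $Y=0$, and $\EE_\sigma B_j\in\fg'$. Taking adjoints gives the same for $\sigma>0$.

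By Lemma~\ref{lem:prelim}, $B_j-\EE_0B_j\in\fg'$. The operators $Z_j=(\EE_0B_j)^\natural\in\EE_0\fg$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dense}]
Let $G'$ be the closed group generated by the exponentials of the skew-adjoint elements of $\fg'$. By Lemma~\ref{lem:liouville}, $G'\subset G_\infty$. The operators $e^{tA}$ and $e^{tZ_j}$ commute with each other and normalize $G'$. For a constant control $v$, apply the Trotter formula to $A+\sum_jv_jZ_j$ and $\sum_jv_j(B_j-Z_j)$. This gives
\begin{equation}\label{eq:coset}
\pro^v_T\in G'\,e^{TA}\exp\Big(\sum_j\Big(\int_0^Tv_j(t)\,dt\Big)Z_j\Big).
\end{equation}
The relation extends to piecewise constant controls by composition, and to $L^1$ controls by \eqref{eq:duhamel}. This proves (i).

By \eqref{eq:coset}, the group commutator of two propagators lies in $G'$. Under the assumption of (ii), $G'$ therefore contains all commutators of $\mathbf U(\HH)$. In particular it contains the special unitary group of every finite-dimensional subspace. The union of these groups is dense, because $\HH$ is infinite-dimensional.

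For (iii), let $\phi$ be a common unit eigenvector of $A,Z_1,\dots,Z_p$. By \eqref{eq:coset}, every state reached from $\phi$ lies in the orbit of $\phi$ under the group generated by $G'$ and the global phases. This group of isometries has a dense orbit in the unit sphere, so all its orbits there are dense.
\end{proof}

\section{3D molecule}\label{sec:mol}

Equation \eqref{eq:rotor} satisfies $(\mathfrak A)$ with $H_0=-\Delta$ and $B_j=-ix_j$. It is approximately simultaneously controllable by \cite{BCS12} and \cite[Theorem~3.1]{BCS14}. Theorem~\ref{th:dense} then gives $G_\infty=\mathbf U(\HH)$ for every choice of the three bands, and Theorem~\ref{th:rotor1} follows from Theorem~\ref{th:scales}(i).

To prove Theorem~\ref{th:rotor2}, we assume from now on that the three bands are equal to $\Omega$, and we determine the closures of the orbits of $G_r$.

\subsection{Matrix representations}

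The coordinates $x_j$ couple only consecutive levels, and the gaps $\lambda_\ell-\lambda_{\ell-1}=2\ell$ are distinct. Setting $a^\ell_j=P_\ell x_jP_{\ell-1}$ for $\ell\ge1$, we see that the nonzero components of $B_j$ are
\[
\EE_{2\ell}B_j=-ia^\ell_j,\qquad\EE_{-2\ell}B_j=-i(a^\ell_j)^* .
\]
Let $a^\ell_\pm=a^\ell_1\pm ia^\ell_2$. The spherical harmonics satisfy, for $|m|\le\ell-1$,
\begin{equation}\label{eq:harmonics}
a^\ell_3Y^m_{\ell-1}=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}}\;Y^m_\ell,\qquad
a^\ell_\pm Y^m_{\ell-1}=\mp\sqrt{\frac{(\ell\pm m)(\ell\pm m+1)}{4\ell^2-1}}\;Y^{m\pm1}_\ell .
\end{equation}
None of these coefficients vanishes. In what follows, elements of $\mathfrak{sl}(\HH_\ell)$ and of $\operatorname{Hom}(\HH_\ell,\HH_{\ell'})$ are extended by zero to $\HH$.

\subsection{Resonant brackets}

Since $0\in\Omega+\Omega$, the brackets of length two and frequency zero are resonant for every band. They already control each degenerate level. The proof uses a Vandermonde argument, as in \cite{BCS12}.

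\begin{lemma}\label{lem:levels}
For every $\ell\in\NN$, $\mathfrak{sl}(\HH_\ell)\subset\fl(G_2)$.
\end{lemma}

\begin{proof}
We argue by induction, the case $\ell=0$ being trivial. Let $\ell\ge1$, and omit the superscript $\ell$. For $j,k\in\{+,-,3\}$, the algebra $\fl(G_2)$ contains $[a_j,a_k^*]$. This operator acts as $a_ja_k^*$ on $\HH_\ell$, as $-a_k^*a_j$ on $\HH_{\ell-1}$, and as zero on the other levels. By the induction hypothesis, its block on $\HH_{\ell-1}$ can be reduced to a scalar, and scalars disappear in commutators. Since $\mathfrak{sl}(\HH_\ell)$ equals its derived algebra, it suffices to show that the complex Lie algebra $\mathfrak h$ generated by the $a_ja_k^*$ contains $\mathfrak{sl}(\HH_\ell)$.

For $-\ell\le m\le\ell-1$, let $E_m$ be the elementary matrix which sends $Y^m_\ell$ to $Y^{m+1}_\ell$. By \eqref{eq:harmonics},
\[
a_+a_3^*=\sum_{m=-\ell+1}^{\ell-1}\alpha_mE_m,\qquad a_3a_-^*=\sum_{m=-\ell}^{\ell-2}\beta_mE_m,\qquad
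[a_3a_3^*,E_m]=-\frac{2m+1}{4\ell^2-1}\,E_m,
\]
with nonzero $\alpha_m$ and $\beta_m$. The eigenvalues in the last relation are distinct. Applying polynomials in $\ad(a_3a_3^*)$ to the first two operators, we obtain $E_m\in\mathfrak h$ for every $m$. The algebra $\mathfrak h$ is stable under taking adjoints, and the matrices $E_m,E_m^*$ generate $\mathfrak{sl}(\HH_\ell)$.
\end{proof}

\begin{lemma}\label{lem:edges}
If $r\ge2$ and $\ell<\ell'$ are joined in $\Gamma_r$, then $\fl(G_r)$ contains $\operatorname{Hom}(\HH_\ell,\HH_{\ell'})$ and $\operatorname{Hom}(\HH_{\ell'},\HH_\ell)$.
\end{lemma}

\begin{proof}
Let $n=\ell'-\ell+2s\le r$ be as in \eqref{eq:edge}. Starting from $a_3^{\ell+1}$, take successive commutators with $a_3^{\ell+2},\dots,a_3^{\ell'}$, and then $s$ times with $a_3^{\ell'+1}$ followed by $(a_3^{\ell'+1})^*$. In each commutator one of the two products vanishes, because the new factor takes its values in a level higher than $\ell$. The result is
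\[
\pm\big((a_3^{\ell'+1})^*a_3^{\ell'+1}\big)^s\,a_3^{\ell'}\cdots a_3^{\ell+1}\in\operatorname{Hom}(\HH_\ell,\HH_{\ell'}),
\]
and it does not vanish on $Y^0_\ell$. Up to a nonzero factor it is a bracket of length $n$ and frequency $\lambda_{\ell'}-\lambda_\ell$, which is resonant by \eqref{eq:edge}. The space $\operatorname{Hom}(\HH_\ell,\HH_{\ell'})$ is irreducible under $\mathfrak{sl}(\HH_\ell)\oplus\mathfrak{sl}(\HH_{\ell'})$, so it is contained in $\fl(G_r)$ by Lemma~\ref{lem:levels}. Taking adjoints completes the proof.
\end{proof}

\subsection{Minimal time}

\begin{proposition}\label{prop:orbit}
For $r\ge2$ and $\psi^0,\psi^1\in\mathcal S$, the distance from $\psi^1$ to $G_r\psi^0$ is the number $d_r$ defined in \eqref{eq:dr}.
\end{proposition}

\begin{proof}
Each factor of a bracket changes the level by exactly one. Hence, if a resonant bracket of length $n\le r$ has a nonzero block between two distinct levels, these levels satisfy \eqref{eq:edge}. It follows that $G_r$ preserves $\HH_\Lambda$ for every component $\Lambda$ of $\Gamma_r$, so the distance is at least $d_r$.

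Conversely, Lemmas~\ref{lem:levels} and~\ref{lem:edges} show that $\fl(G_r)$ contains $\mathfrak{sl}(\HH_{\Lambda'})$ for every finite connected set of vertices $\Lambda'$. Thus $G_r$ contains $SU(\HH_{\Lambda'})$, acting trivially on the other levels. For each component $\Lambda\ne\{0\}$, it therefore has dense orbits on the spheres of $\HH_\Lambda$, and it acts independently on distinct components. If $\{0\}$ is a component, we first adjust the phase on $\HH_0$ by means of $\exp(it[a_3^1,(a_3^1)^*])\in G_2$, which acts on $\HH_0$ as $e^{-it/3}$. In this way we can bring $P_\Lambda\psi^0$ arbitrarily close to the direction of $P_\Lambda\psi^1$, when the latter is nonzero, for any finite number of components. So the distance is at most $d_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rotor2}]
The groups $G_r$ increase and their union is dense in $\mathbf U(\HH)$. By Proposition~\ref{prop:orbit}, the sequence $(d_r)$ is therefore nonincreasing and tends to zero. The bounds on $T_K(\delta,\eps)$ are those of Corollary~\ref{cor:time}.
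\end{proof}

We conclude by checking \eqref{eq:example}. Let $\Omega=(-b,b)$ with $b\le2$, and let $r\ge3$ be the least odd integer greater than $2N/b$. The levels $\ell-1$ and $\ell$ are joined in $\Gamma_r$ for $1\le\ell\le N$, so $d_r=0$. On the other hand, $\Gamma_{r-1}$ has no edge between levels $\ell<N\le\ell'$. If $\ell'-\ell=1$, this is because an odd $n\le r-1$ satisfies $nb\le(r-2)b\le2N$. If $\ell'-\ell\ge2$, it is because
\[
\lambda_{\ell'}-\lambda_\ell\ge4\ell'-2\ge2N+2\ge(r-1)b .
\]
Hence $d_{r-1}\ge\|P_N\psi^1\|>0$, and Theorem~\ref{th:rotor2} applies to every $\eps<\|P_N\psi^1\|$.

\end{document}
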